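# An $O(\log\log n)$-Approximation for Seed Minimization in Undirected Networks at Almost Every Transmission Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Seed minimization asks for the fewest seeds whose expected influence, under the independent cascade (IC) model, reaches a given target. The greedy algorithm is an $O(\log n)$-approximation. In directed networks this order is optimal, even on instances that are insensitive to the transmission probability.

We show that in undirected networks the ratio is exponentially smaller at almost every transmission rate. Fix any undirected $n$-vertex network, any target at least one below the largest attainable influence, and any range of rates of constant logarithmic width. At all but an $o(1)$ fraction of these rates, a randomized polynomial-time algorithm reaches the target with $(1+o(1))\ln\ln n$ times the optimal number of seeds. This follows from a bound that holds at every rate: the algorithm is within a factor $\ln(1/\epsilon)+76$ of the optimum for the same network with its rate multiplied by $1-\epsilon$. If only a prescribed set of vertices may be seeded, both ratios grow by an additive $O(\log\log n)$. Polynomially bounded vertex weights are allowed throughout.

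## 1 Introduction

In the independent cascade model, each edge $e$ of a graph is open independently with probability $p_e$. A set $S$ of seeds influences the vertices that it can reach along open edges, and $\mathrm{val}(S)$ denotes their expected number. Two optimization problems are basic. *Influence maximization* fixes the number of seeds and maximizes $\mathrm{val}$ [11]. *Seed minimization* fixes a target $\tau$ and minimizes $|S|$ subject to $\mathrm{val}(S)\ge\tau$ [7]. Since $\mathrm{val}$ is monotone and submodular, greedy achieves ratio $1-1/e$ for the first problem and $O(\log n)$ for the second. Directed networks encode set systems, so neither guarantee can be substantially improved there.

Khanna and Lucier [12] discovered that undirected networks are easier: greedy achieves $1-1/e+c$ for a small constant $c>0$. Their theorem shows that undirected networks cannot encode set systems perfectly. It leaves open how much of the difficulty of set cover survives. Seed minimization is a natural place to measure this, since the ratio is unbounded and can change in order of magnitude. We show that at almost every transmission rate, the logarithm of set cover drops to an iterated logarithm.

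**Our Results and Techniques.** The network *at rate* $\beta>0$ has edge probabilities $1-(1-p_e)^\beta$. This corresponds to multiplying the frequency of all contacts by $\beta$. The input has rate $1$, and $\mathrm{OPT}_\beta$ is the minimum number of seeds that reach the target at rate $\beta$. We always assume that the target is at least one below the largest attainable influence.

Suppose first that any vertex may be seeded. We give a randomized polynomial-time algorithm that reaches the target and uses at most
$$\bigl(\ln(1/\epsilon)+76\bigr)\cdot \mathrm{OPT}_{1-\epsilon}$$
seeds, simultaneously for all $\epsilon\in(0,1)$ (Theorem 1). For example, it is within a factor $81$ of the optimum for a rate one percent lower. We deduce that the same algorithm is a $(1+o(1))\ln\ln n$-approximation, with no change to the rate or the target, at all but an $o(1)$ fraction of the rates in any fixed range (Theorem 2). The network and the target are arbitrary. In particular, if all edges have the same probability $p$, the ratio holds for all but an $o(1)$ fraction of the values of $p$ in any fixed interval $[p_0,p_1]\subset(0,1)$.

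Both theorems extend to the model of [12], with polynomially bounded weights and a prescribed set of permitted seeds, at an additive cost of $O(\log\log n)$ in the ratio.

Two lower bounds show that the results need both undirectedness and a new algorithm. In directed networks, ratio $o(\log n)$ is NP-hard on instances whose optimum is the same for all $p\in[1/2,1]$ (Theorem 3). In undirected networks, greedy can use $\Omega(\sqrt{\log n})\cdot\mathrm{OPT}_{3/4}$ seeds (Theorem 4).

We do not prove the $\ln\ln n$ ratio at every rate, and we have no matching lower bound. Nor do we improve the ratio of [12] for a budget of exactly $k$ seeds.

To see where undirectedness helps, suppose that a fractional solution spreads one unit of seed mass thinly over the neighbors of a vertex $j$. If we sample seeds at $t$ times this mass, we still miss $j$ with probability about $e^{-t}$. This is the source of the logarithm. We could instead seed $j$ itself. In a directed network that is too expensive, because the same unit of mass can serve arbitrarily many vertices like $j$ that do not reach one another. In an undirected network, vertices that share seed mass tend to be connected through it.

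We need this principle conditionally on the possibly rare event that $j$ is missed. The appropriate statement is the Isolation Lemma (Lemma 5). From it we derive the Net Lemma (Lemma 7), which replaces a fractional solution of mass $k$ by $O(k)$ seeds. For each vertex that the fractional solution serves well, the probability of being missed grows by only a constant factor, up to an inverse-polynomial error.

The proof then has three steps. Define the *volatility* $\mathrm{vol}(O)$ of a seed set $O$ as the sum, over vertices, of the variance of the indicator that the vertex is influenced.

1. Using a linear program and the Net Lemma, we find $O(k)$ seeds whose influence is within $O(\mathrm{vol}(O))$ of that of every $k$-set $O$. Such a guarantee is out of reach in directed networks, where the hard instances have zero volatility.
2. Another $k\ln(1/\epsilon)+O(k)$ greedy steps reduce the deficit to $\epsilon\,\mathrm{vol}(O)$.
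3. Multiplying the rate by $1-\epsilon$ costs $O$ at least $\epsilon\,\mathrm{vol}(O)$, which absorbs the deficit.

Finally, $\mathrm{OPT}_\beta$ is monotone and lies between $1$ and $n$. At most rates it therefore barely changes when $\epsilon$ is somewhat below $1/\ln n$.

**Related work.** Kempe, Kleinberg and Tardos [11] introduced the greedy algorithm for influence. Its logarithmic guarantee for seed minimization is due to Goyal et al. [7], following Wolsey [18]; see also [19]. We know of no better published ratio for undirected networks.

The closest work is [12], whose key tool, the XYZ Lemma, relates connection probabilities among three vertices. Gladkov [6] proved a version of that lemma by decision-tree methods. Schoenebeck and Tao [15] proved APX-hardness for special cases of undirected influence maximization. Schoenebeck, Tao and Yu [16] showed that greedy gains no constant over $1-1/e$ in the undirected linear threshold model.

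Our percolation input is the conditional correlation inequality of van den Berg, Häggström and Kahn [2], which extends [3]. The Isolation Lemma is a special case of Lemma 2 of Kozma and Nitzan [13]. We do not use their gluing conjecture. The Net Lemma is a probabilistic relative of source location with edge-connectivity demands, which is polynomially solvable in undirected graphs with uniform costs [1].

Comparison with a slower optimum is a form of resource augmentation [10], and Theorem 2 is a smoothed guarantee in the spirit of [17], with one random parameter. Our linear program uses the conditional value-at-risk objective of [14]. Section 5 combines Wolsey's inequalities [18] with the round-or-cut method of [4].

## 2 Preliminaries

An instance is a tuple $\langle G(V,E),U,p,w,\tau\rangle$. Here $G$ is undirected with $n$ vertices, $U\subseteq V$ is the set of permitted seeds, and the weights $w_j$ are non-negative integers. Let $N=n+\sum_j w_j$. "Polynomial" means polynomial in $N$, and $N=2n$ for unit weights.

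Write $C_j$ for the open component of $j$. Write $j\leftrightarrow S$ if $C_j$ meets $S$, and $j\not\leftrightarrow S$ otherwise. We abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ as $S+v$ and $S-v$. Define
$$q_j(S)=\Pr[j\not\leftrightarrow S],\qquad \mathrm{val}(S)=\sum_j w_j(1-q_j(S)),\qquad \mathrm{vol}(S)=\sum_j w_j\,q_j(S)(1-q_j(S)).$$
We write $\mathrm{val}_\beta$ for the influence at rate $\beta$, and set $\mathrm{OPT}_\beta=\infty$ if no subset of $U$ reaches $\tau$ at that rate. **Throughout, $0<\tau\le \mathrm{val}(U)-1$.**

Let $\pi_s(v\mid T)=\Pr[s\leftrightarrow v\mid s\not\leftrightarrow T]$, with value $0$ if $q_s(T)=0$. Then
$$q_s(T+v)=q_s(T)\bigl(1-\pi_s(v\mid T)\bigr).\tag{1}$$

We use the following inequality, which is [2, Theorem 2.1] for independent percolation. Edge probabilities $0$ and $1$ are covered by continuity.

> **BHK inequality.** Let $X,Y$ be disjoint vertex sets with $\Pr[X\not\leftrightarrow Y]>0$. Let $\mathcal C_X,\mathcal C_Y$ be the sets of open edges reachable from them. Conditionally on $X\not\leftrightarrow Y$, any two functions of $(\mathcal C_X,\mathcal C_Y)$ that are increasing in $\mathcal C_X$ and decreasing in $\mathcal C_Y$ are positively correlated.

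For $T\subseteq T'$, apply this with $X=\{s\}$ and $Y=T$ to the events $s\leftrightarrow v$ and $s\leftrightarrow T'$. We obtain
$$\pi_s(v\mid T')\le\pi_s(v\mid T).\tag{2}$$

**Estimates.** Fix a sufficiently small absolute constant $c>0$, and put $\rho=cN^{-3}$ and $\zeta=c\rho N^{-3}$. For $x\in[0,1]^V$ and $z\in[0,1]$, write $x(C)=\sum_{v\in C}x_v$ and
$$h_j(x,z)=\mathbb E\bigl[(z-x(C_j))_+\bigr].$$
Note that $q_j(S)=h_j(\mathbf 1_S,1)$. The algorithm draws one sample of independent realizations of the network. A hat denotes the empirical version of a quantity on that sample.

**Lemma 1.** *With polynomially many realizations, with probability at least $1-2^{-N-1}$, we have $|\hat h_j(x,z)-h_j(x,z)|\le\zeta$ for all $j,x,z$.*

*Proof.* The function $(z-x(C))_+$ takes values in $[0,1]$ and is $1$-Lipschitz in the $\ell_1$ norm of $(x,z)$. It suffices to obtain error $\zeta/2$ on a grid of spacing $\zeta/(4n+4)$. Hoeffding's inequality and a union bound do so with $O(\zeta^{-2}N\log(N/\zeta))$ realizations. □

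We condition on this event from now on. Thus $\hat q$ has error at most $\zeta$, and $\widehat{\mathrm{val}}$ has error at most $N\zeta$. A *greedy step* adds to $S$ a vertex $v\in U\setminus S$ maximizing $\widehat{\mathrm{val}}(S+v)$, and does nothing if $S=U$.

**Lemma 2.** *Let $T_0\subseteq U$, and let $R$ be a random subset of $U$ with $\mathbb E|R|\le m$, where $1\le m\le 4n$. Let $\nu\le\mathbb E\,\mathrm{val}(T_0\cup R)$. If $t$ greedy steps lead from $T_0$ to $T_t$, then*
$$\nu-\mathrm{val}(T_t)\le e^{-t/m}\bigl(\nu-\mathrm{val}(T_0)\bigr)_++\rho .$$

*Proof.* By monotonicity and submodularity, some vertex has marginal value at least $(\nu-\mathrm{val}(T_i))/m$ given $T_i$. The greedy choice is within $2N\zeta$ of the best. Each step therefore multiplies the deficit by at most $1-1/m$ and adds at most $2N\zeta$. The accumulated error is at most $2mN\zeta\le\rho$. □

## 3 Main Result: Approximating the Minimum Seed Set

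**Theorem 1.** *There is a randomized polynomial-time algorithm that, with probability at least $1-2^{-N}$, returns $S\subseteq U$ with $\mathrm{val}(S)\ge\tau$ and*
$$|S|\le\bigl(\ln(1/\epsilon)+B\bigr)\,\mathrm{OPT}_{1-\epsilon}\qquad\text{for all }\epsilon\in(0,1).$$
*Here $B=76$ if $U=V$, and $B=O(\log\log N)$ in general.*

**Theorem 2.** *Fix an instance and $\sigma,\theta\in(0,1]$, and put $\lambda=\ln\frac{3+\ln n}{\sigma\theta}$. For all $u\in[0,\sigma]$ outside a set of measure at most $\theta\sigma$, the following holds. When run on the network at rate $\beta=e^u$, the algorithm of Theorem 1 reaches $\tau$ with at most*
$$(\lambda+\ln\lambda+3B+5)\,\mathrm{OPT}_\beta$$
*seeds, with probability at least $1-2^{-N}$.*

For fixed $\sigma$ and $\theta=1/\ln\ln n$, the ratio is $(1+o(1))\ln\ln n$ when $U=V$, and $O(\log\log N)$ in general. Longer ranges can be split into pieces. If all edges have a common probability $p$, then $u$ and $p$ are bi-Lipschitz functions of each other on compact subintervals of $0<p<1$. This gives the statement about $p$ in the introduction.

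Section 3.1 relates the rate to volatility and deduces Theorem 2 from Theorem 1. Section 3.2 sets up and rounds a linear program, using two lemmas proved in Sections 4 and 5. Section 3.3 completes the proof of Theorem 1.

### 3.1 Transmission Rate and Volatility

**Lemma 3.** *For every set $O$ and every $\epsilon\in(0,1)$, $\mathrm{val}_{1-\epsilon}(O)\le\mathrm{val}(O)-\epsilon\,\mathrm{vol}(O)$.*

*Proof.* We first recall a classical inequality (cf. [8, Theorem 2.38]): for a decreasing event $\mathcal A$ and $r\ge1$,
$$\Pr\nolimits_{r\beta}[\mathcal A]\le\Pr\nolimits_\beta[\mathcal A]^r .$$
To prove it, induct on the number of edges. Let an edge be closed with probability $y$ at rate $\beta$. Let $a\ge b$ be the probabilities of $\mathcal A$ at that rate, given that the edge is closed and open respectively. By induction, $\Pr_{r\beta}[\mathcal A]\le y^ra^r+(1-y^r)b^r$. Convexity of $t\mapsto t^r$ gives
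$$(ya+(1-y)b)^r-(ya)^r\ \ge\ b^r-(yb)^r,$$
which completes the induction.

Now let $q=q_j(O)$. At rate $1-\epsilon$, vertex $j$ is missed with probability at least $q^{1-\epsilon}$. For $q>0$,
$$q^{1-\epsilon}\ge q\bigl(1+\epsilon\ln(1/q)\bigr)\ge q+\epsilon q(1-q),$$
and the resulting bound is trivial for $q=0$. Multiply by $w_j$ and sum. □

*Proof of Theorem 2, given Theorem 1.* For real $u$, let $K(u)=\min\{n,\mathrm{OPT}_{e^u}\}$. This function is non-increasing, takes values in $[1,n]$, and equals $\mathrm{OPT}_{e^u}$ for $u\ge0$. Note that $\lambda>1$, and put $\eta=e^{-\lambda}/\lambda$. Then
$$\int_0^\sigma\ln\frac{K(u-\eta)}{K(u)}\,du=\int_{-\eta}^0\ln K-\int_{\sigma-\eta}^{\sigma}\ln K\le\eta\ln n .$$
By Markov's inequality, $K(u-\eta)\le e^{1/\lambda}K(u)$ outside a set of measure $\lambda\eta\ln n\le\theta\sigma$.

For such $u$, apply Theorem 1 at rate $e^u$ with $\epsilon=1-e^{-\eta}\ge\eta/2$. Since also $|S|\le n$, we get
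$$|S|\le(\lambda+\ln\lambda+1+B)\,K(u-\eta).$$
The result follows from $e^{1/\lambda}\le1+2/\lambda$. □

### 3.2 A Linear Program and Its Rounding

Fix a budget $k\in\{1,\dots,n\}$ and a parameter $\Lambda\ge2$. Consider the program
$$\text{maximize}\quad F=\sum_j w_j(z_j-\Lambda d_j)\quad\text{subject to}\quad \sum_v x_v\le k,\qquad d_j\ge\hat h_j(x,z_j)\ \text{ for all }j,$$
over $x\in[0,1]^V$ supported on $U$, $z\in[0,1]^V$ and $d\in[0,2]^V$. With one auxiliary variable for each vertex and sampled realization, this is a linear program of polynomial size. Informally, $z_j$ says whether we undertake to influence $j$ almost surely, and $d_j$ measures the failure of that undertaking.

For $O\subseteq U$ with $|O|\le k$, define its *canonical point* by
$$x=\mathbf 1_O,\qquad z_j=\mathbf 1[q_j(O)\le1/\Lambda],\qquad d_j=z_j\,(q_j(O)+\zeta).$$
This point is feasible. Let $F_O$ be its objective value.

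**Lemma 4.** $F_O\ge\mathrm{val}(O)-\Lambda\,\mathrm{vol}(O)-\Lambda N\zeta$.

*Proof.* It suffices to show that $(1-q)-(1-\Lambda q)_+\le\Lambda q(1-q)$ for $q\in[0,1]$. If $q\le1/\Lambda$, the left side is $\Lambda q(1-1/\Lambda)\le\Lambda q(1-q)$. Otherwise it is $1-q$, and $\Lambda q>1$. □

The next lemma limits how many mutually separated vertices can rely on one seed. It is a special case of [13, Lemma 2], and we include its short proof.

**Lemma 5 (Isolation Lemma).** *For every $J\subseteq V$ and $v\in V$,* $\ \sum_{s\in J}\pi_s(v\mid J-s)\le1$.

*Proof.* Let $J^+=\{s\in J:q_s(J-s)>0\}$. Let $\mathcal M$ be the event that $s\not\leftrightarrow J-s$ for all $s\in J^+$. It is an intersection of decreasing events of positive probability, so it has positive probability by Harris's inequality.

Fix $s\in J^+$. Given $s\not\leftrightarrow J-s$, the event $\mathcal M$ is decreasing in $\mathcal C_{J-s}$, and the event $s\leftrightarrow v$ is increasing in $\mathcal C_{\{s\}}$. The BHK inequality gives $\pi_s(v\mid J-s)\le\Pr[s\leftrightarrow v\mid\mathcal M]$. On $\mathcal M$, the events $s\leftrightarrow v$ for $s\in J^+$ are disjoint. □

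Given a feasible point, call $j$ *heavy* if $z_j\ge1/2$, and *light* otherwise. Given positive *demands* $D_j$, call a set $J$ *separated* if $q_s(J-s)\ge D_s$ for every $s\in J$.

**Lemma 6.** *If $D_j\ge4d_j+\rho$ for all heavy $j$, then every separated set of heavy vertices has size at most $4k$.*

*Proof.* Let $J$ be such a set and let $s\in J$. On one hand,
$$h_s(x,z_s)\le d_s+\zeta\le D_s/4\le q_s(J-s)/4 .$$
On the other hand, restricting the expectation to the event $s\not\leftrightarrow J-s$ gives
$$h_s(x,z_s)\ge q_s(J-s)\Bigl(z_s-\sum_v x_v\,\pi_s(v\mid J-s)\Bigr).$$
Hence $\sum_v x_v\,\pi_s(v\mid J-s)\ge1/4$. Summing over $s$ and applying Lemma 5 gives $|J|/4\le k$. □

Our main structural lemma turns this bound on separated sets into a small seed set. It is proved in Section 4.

**Lemma 7 (Net Lemma).** *Let $A\subseteq V$ have demands $D_j\ge\rho$. Suppose that every separated subset of $A$ has size at most an integer $m$. Then we can find in polynomial time a set $S\subseteq A$ with $|S|\le16m$ and $q_j(S)\le66D_j$ for all $j\in A$.*

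A *$(\Lambda,b)$-rounding* for budget $k$ is a feasible point $(x,z,d)$, together with a set $S_0\subseteq U$, such that:

- **(R1)** $F\ge F_O-\rho$ for every $O\subseteq U$ with $|O|\le k$;
- **(R2)** $|S_0|\le bk$;
- **(R3)** $\sum_{j\text{ heavy}}w_j\,q_j(S_0)\le\Lambda\sum_{j\text{ heavy}}w_j(d_j+\rho)$.

If $U=V$, we obtain a $(264,64)$-rounding as follows. Solve the program with $\Lambda=264$, and apply the Net Lemma to the heavy vertices with $D_j=4d_j+\rho$ and $m=4k$.

For general $U$, the vertices selected by the Net Lemma may not be permitted seeds. That case is handled in Section 5.

**Lemma 8 (Restricted Rounding Lemma).** *For arbitrary $U$, a $(\Lambda,b)$-rounding with $\Lambda=O(\log N)$ and $b=O(\log\log N)$ can be found in polynomial time, with failure probability at most $2^{-2N-1}$.*

### 3.3 Proving Theorem 1

**Lemma 9.** *Start from the set $S_0$ of a $(\Lambda,b)$-rounding for budget $k$. Let $S$ be the result of $4k+\lceil k\ln(\Lambda/\epsilon)\rceil$ greedy steps, where $\epsilon\in(0,1)$. Then every $O\subseteq U$ with $|O|\le k$ satisfies*
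$$\mathrm{val}(S)\ge\mathrm{val}(O)-\epsilon\,\mathrm{vol}(O)-\frac1{4N}.$$

*Proof.* Put
$$H=\sum_{j\text{ heavy}}w_j(1-q_j(S_0)),\qquad Y=\sum_{j\text{ light}}w_j\,\mathbb E\bigl[\min\{z_j,x(C_j)\}\bigr].$$
For light $j$, the expectation equals $z_j-h_j(x,z_j)\ge z_j-d_j-\zeta$. Together with (R3), this gives $H+Y\ge F-O(\Lambda N\rho)$. By (R1) and Lemma 4,
$$H+Y\ge\mathrm{val}(O)-\Lambda\,\mathrm{vol}(O)-O(\Lambda N\rho).\tag{3}$$

Let $R$ contain each $v$ independently with probability $1-e^{-4x_v}$. Then $R\subseteq U$ and $\mathbb E|R|\le4k$. Since $1-e^{-4y}\ge1.7y$ for $y\in[0,1/2]$, each light $j$ satisfies
$$\Pr[j\leftrightarrow R]=\mathbb E\bigl[1-e^{-4x(C_j)}\bigr]\ge1.7\,\mathbb E\bigl[\min\{z_j,x(C_j)\}\bigr].$$
Thus $\mathbb E\,\mathrm{val}(S_0\cup R)\ge H+1.7Y$, while $\mathrm{val}(S_0)\ge H$. By Lemma 2, the set $S_1$ obtained after $4k$ greedy steps has
$$\mathrm{val}(S_1)\ge H+1.7(1-1/e)Y-\rho\ge H+Y-\rho .$$

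Apply Lemma 2 again, starting from $S_1$, with $R=O$, $m=k$ and $\nu=\mathrm{val}(O)$. The remaining steps multiply the deficit from (3) by at most $\epsilon/\Lambda$. The final deficit is at most $\epsilon\,\mathrm{vol}(O)+O(N\rho)$, and the last term is at most $1/(4N)$ by the choice of $c$. □

*Proof of Theorem 1.* For each $k=1,\dots,n$, compute a rounding for budget $k$. Starting from its set $S_0$, take greedy steps until $\widehat{\mathrm{val}}(S)\ge\tau+N\zeta$. Each run stops, because $\mathrm{val}(U)\ge\tau+1$, and its result has $\mathrm{val}(S)\ge\tau$. Return the smallest of these sets. Lemmas 1 and 8 bound the failure probability by $2^{-N}$.

Fix $\epsilon$ with $k=\mathrm{OPT}_{1-\epsilon}$ finite, and let $O$ be an optimal set at rate $1-\epsilon$. By Lemma 3,
$$\mathrm{val}(O)-\epsilon\,\mathrm{vol}(O)\ge\tau .$$
Suppose that the run for budget $k$ has not stopped after the number of steps in Lemma 9. Its current set then satisfies
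$$\tau-\frac1{4N}\le\mathrm{val}(S)<\tau+2N\zeta\le\mathrm{val}(U)-\frac12 .$$
By submodularity, some permitted vertex has marginal value at least $1/(2N)$. One further step gives $\widehat{\mathrm{val}}\ge\tau+1/(4N)-3N\zeta\ge\tau+N\zeta$, and the run stops.

The number of seeds is therefore at most $(b+6+\ln\Lambda+\ln(1/\epsilon))\,k$. For $U=V$ we have $b+6+\ln\Lambda=70+\ln264<76$. In general this quantity is $O(\log\log N)$. □

## 4 Proof of the Net Lemma

We first use local search to find a set $J$ whose members are well separated on average. The set $J$ need not meet the demands. However, each vertex that it serves badly is tied to a single member of $J$, and one extra seed per member will suffice.

**The local search.** For $J\subseteq A$, define
$$\Phi(J)=\sum_{s\in J}\min\Bigl\{1,\sqrt{\frac{q_s(J-s)}{64D_s}}\Bigr\}.$$
Its estimate satisfies $|\hat\Phi-\Phi|\le n\sqrt{\zeta/(64\rho)}\le1/100$.

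Start with $J=\emptyset$. A *move* replaces $J$ by $J+j$ or by $J-s+i+j$, where $s\in J$ and $i,j$ are distinct vertices of $A\setminus J$. Make moves as long as one of them increases $\hat\Phi$ by at least $1/4$. Every move increases $|J|$ by one, so there are at most $n$ moves.

Let $J$ be the final set. Then no move increases $\Phi$ by $1/3$ or more.

**Claim 1.** $|J|\le8m$.

*Proof.* By construction, $\Phi(J)\ge|J|/4-1/100$. The members $s$ with $q_s(J-s)\ge D_s$ form a separated set, since discarding other members only increases these probabilities. There are thus at most $m$ of them. Every other member contributes less than $1/8$ to $\Phi(J)$. Hence $|J|/4-1/100\le m+|J|/8$, and the claim follows by integrality. □

**Owners.** Write $\pi_s(j)=\pi_s(j\mid J-s)$. We will use the following observation. If $q_s(J-s)$ is multiplied by a factor of at least $1-y$, where $0\le y\le3/4$, then the term of $s$ in $\Phi$ decreases by at most
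$$1-\sqrt{1-y}\le\tfrac23y.\tag{4}$$
Call $j\in A$ *needy* if $q_j(J)\ge64D_j$. Needy vertices lie outside $J$.

**Claim 2.** *For every needy $j$ there is a unique $s\in J$ with $\pi_s(j)>3/4$.* We call $s$ the *owner* of $j$.

*Proof.* Uniqueness follows from the Isolation Lemma. Suppose that $\pi_s(j)\le3/4$ for all $s\in J$, and consider adding $j$. Its own term is $1$. By (1), (4) and the Isolation Lemma, the other terms lose at most $\frac23\sum_s\pi_s(j)\le\frac23$ in total. This move increases $\Phi$ by at least $1/3$, a contradiction. □

**Claim 3.** *If distinct needy vertices $i,j$ have the same owner, then $q_i(J+j)<64D_i$ or $q_j(J+i)<64D_j$.*

*Proof.* Suppose not. Let $s$ be the owner, and consider $J'=J-s+i+j$. The terms of $i$ and $j$ in $\Phi(J')$ both equal $1$, and the removed term of $s$ was at most $1$. For $t\in J-s$, monotonicity and a union bound give
$$q_t(J'-t)\ge q_t(J-t+i+j)\ge q_t(J-t)\bigl(1-\pi_t(i)-\pi_t(j)\bigr).$$
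Since $s$ owns both vertices, the Isolation Lemma gives $\sum_{t\ne s}(\pi_t(i)+\pi_t(j))<1/2$. By (4), these terms lose at most $1/3$ in total. Thus $\Phi(J')-\Phi(J)\ge2-1-1/3$, a contradiction. □

Claim 3 says that one of the two vertices serves the other. Symmetry of connection tells us which one to choose. Define the *excess* $e_j=q_j(J)-64D_j$.

**Claim 4.** *If distinct needy vertices $i,j$ have the same owner and $e_i\ge e_j-2\zeta$, then $q_j(J+i)<64D_j+2\zeta$.*

*Proof.* Let $y=\Pr[i\leftrightarrow j,\ j\not\leftrightarrow J]$, which is symmetric in $i$ and $j$. Then
$$q_j(J+i)-64D_j=e_j-y,\qquad q_i(J+j)-64D_i=e_i-y .$$
By Claim 3, one of these two quantities is negative. In either case $e_j-y<2\zeta$. □

*Proof of Lemma 7.* Set $S=J$. Scan $A$ in non-increasing order of the estimated excess $\hat e_j$, and add $j$ to $S$ whenever $\hat q_j(S)>65D_j$. At the end, every $j\in A$ has $q_j(S)\le65D_j+\zeta\le66D_j$.

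At the moment when $j$ is added, $q_j(S)>65D_j-\zeta\ge64D_j+2\zeta$. In particular $j$ is needy. Every vertex $i$ added earlier has $e_i\ge e_j-2\zeta$, so by Claim 4 its owner differs from that of $j$. At most $|J|$ vertices are therefore added, and $|S|\le2|J|\le16m$. □

## 5 Proof of the Restricted Rounding Lemma

We now use the Net Lemma to select *representatives* rather than seeds. We then meet their demands using permitted vertices, by working with logarithms of miss probabilities. These logarithms are $O(\log N)$, so reducing them costs a factor of only $O(\log\log N)$.

Set $\Lambda=\lceil2400(1+\ln n)\rceil$ and $L=\lceil\log_2(32/\rho)\rceil$. Let $\mathcal D$ be the set of powers of two in $[\rho,16]$, so that $|\mathcal D|\le L$.

**Additional constraints.** For $j\in V$ and $D\in\mathcal D$, define
$$r(T)=r_{j,D}(T)=\ln\max\{1,\,q_j(T)/D\}\in[0,L].$$
By (1), the *drop* caused by a vertex $v$ is
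$$r(T)-r(T+v)=\min\bigl\{r(T),\,-\ln(1-\pi_j(v\mid T))\bigr\}.$$
By (2), drops are non-increasing in $T$.

Let $\hat r$ be the empirical version of $r$, rounded down to a multiple of $\zeta/\rho$. It is non-negative and non-increasing in $T$, and $|\hat r-r|\le\xi:=2\zeta/\rho$. Our choice of $c$ ensures that $25n\xi\le1/L$.

For every $j\in V$, $D\in\mathcal D$ and $T\subseteq U$, we impose the linear constraint
$$\sum_v x_v\bigl(\hat r(T)-\hat r(T+v)\bigr)\ \ge\ \Bigl(z_j-\frac{d_j}{D}\Bigr)\hat r(T)-3k\xi .\tag{5}$$

**Claim 5.** *Every canonical point satisfies all the constraints (5).*

*Proof.* Consider the canonical point of $O$. If $z_j=1$ and $q_j(O)\le D$, then $r(T\cup O)=0$. Since drops are non-increasing, $\sum_{v\in O}(r(T)-r(T+v))\ge r(T)$. Passing to estimates loses at most $(2k+1)\xi$. In all other cases $z_j-d_j/D\le0$, and the left side is non-negative. □

**Representatives.** Fix a point that is feasible for the program of Section 3.2. For heavy $j$, let $D_j$ be the smallest power of two that is at least $4d_j+\rho$. Then $D_j\in\mathcal D$ and $D_j\le8(d_j+\rho)$.

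For each $D\in\mathcal D$, apply Lemmas 6 and 7 to the heavy vertices with demand $D$. This gives a set $R_D$ of at most $64k$ such vertices. Let $R=\bigcup_DR_D$, so that $|R|\le64kL$.

**Claim 6.** *For every heavy $j$ there are numbers $\omega_s\ge0$, indexed by $s\in R_{D_j}$ and with sum at most $1+\ln n$, such that for all $T$,*
$$q_j(T)\le66D_j+\sum_s\omega_s\,q_s(T).$$

*Proof.* Order $R_{D_j}$ uniformly at random, and let $P_s$ be the set of predecessors of $s$. The probability that $C_j$ avoids $R_{D_j}$ is at most $66D_j$. By (2), the probability that $C_j$ avoids $T$ and that $s$ is its first representative is
$$q_s(P_s\cup T)\,\pi_s(j\mid P_s\cup T)\le q_s(T)\,\pi_s(j\mid P_s).$$
Let $\omega_s$ be the average of $\pi_s(j\mid P_s)$ over the order. Given the set of the first $i$ representatives, the last of them is uniformly distributed in that set. By the Isolation Lemma, position $i$ contributes at most $1/i$ to $\sum_s\omega_s$. □

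**The rounding procedure.** Write $r_s=r_{s,D_s}$. A *draw* adds one vertex to $T$, choosing $v$ with probability $x_v/k$, and adds nothing with the remaining probability. Let $t_0=\lceil8k\ln L\rceil$. Starting from $T=\emptyset$:

1. Make $t_0$ draws.
2. While some $s\in R$ and $v\in U$ satisfy $\hat r_s(T)-\hat r_s(T+v)\ge1/2$, add $v$ to $T$.
3. Make $t_0$ more draws.

At every set $T$ encountered in steps 1 and 3, including the first and last, test (5) for all pairs $(s,D_s)$ with $s\in R$. If a constraint fails, *abort* and return it. Otherwise, *accept* the final set $T$ if step 2 added at most $1024k$ vertices and
$$\sum_{j\text{ heavy}}w_j\,\hat q_j(T)\le(\Lambda-1)\sum_{j\text{ heavy}}w_j(d_j+\rho).$$
An accepted set satisfies (R3), and satisfies (R2) with $b=O(\log L)=O(\log\log N)$.

**Claim 7.** *With probability at least $1/2$, the procedure aborts or accepts.*

*Proof.* In this proof, every random variable is set to zero once the procedure has aborted. For $s\in R$ we have $z_s-d_s/D_s\ge1/4$. Hence, whenever the tests at $T$ are passed,
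$$\sum_v x_v\bigl(r_s(T)-r_s(T+v)\bigr)\ge r_s(T)/4-6k\xi .\tag{6}$$

*Steps 1 and 2.* By (6), a draw takes $r_s$ to at most $(1-\frac1{4k})r_s+6\xi$ in expectation. After step 1,
$$\mathbb E\,\hat r_s\le Le^{-t_0/(4k)}+25k\xi\le2/L .$$
Thus $\mathbb E\sum_{s\in R}\hat r_s\le128k$. Each addition in step 2 reduces this sum by at least $1/2$. Step 2 therefore adds at most $256k$ vertices in expectation.

*Step 3.* After step 2, every drop of every $r_s$ is at most $1/2+2\xi\le1$. This remains true as $T$ grows. Let $Y_t$ be the value of $e^{r_s}$ after $t$ draws of step 3. Since $e^{-y}\le1-y/2$ on $[0,1]$, inequality (6) gives
$$\mathbb E[Y_{t+1}\mid\text{history}]\le\psi(Y_t),\qquad\text{where }\psi(y)=y\Bigl(1+3\xi-\frac{\ln y}{8k}\Bigr)\text{ and }\psi(0)=0 .$$
The function $\psi$ is concave. By Jensen's inequality, as long as the expectations are positive, $a_t=\ln\mathbb E\,Y_t$ satisfies
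$$a_{t+1}\le\Bigl(1-\frac1{8k}\Bigr)a_t+3\xi .$$
Since $a_0\le L$, we get $\mathbb E\,Y_{t_0}\le\exp(1+24k\xi)\le8$. So the final set has $\mathbb E\,q_s(T)\le8D_s$.

*Conclusion.* By Claim 6, every heavy $j$ has
$$\mathbb E\,q_j(T)\le74(1+\ln n)D_j\le592(1+\ln n)(d_j+\rho).$$
Apply Markov's inequality, with factor $4$, to the number of additions in step 2 and to $\sum_{j\text{ heavy}}w_jq_j(T)$. With probability at least $1/2$, neither bound is exceeded. In that event a run that has not aborted is accepted, since $|\hat q_j-q_j|\le\rho$ and $4\cdot592(1+\ln n)+1\le\Lambda-1$. □

*Proof of Lemma 8.* For each multiple $t$ of $\rho$ in $[0,N]$, consider the polytope of feasible points that satisfy $F\ge t$ and all the constraints (5). Run the ellipsoid method on it [9]. At each query point, first check the explicit constraints. If they hold, repeat the rounding procedure until it returns a violated constraint or accepts a set. By Claim 7, polynomially many repetitions per query make the total failure probability at most $2^{-2N-1}$.

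All constraints have polynomial bit length. So after polynomially many queries, either a set is accepted or the polytope is certified to be empty. The zero point lies in the polytope for $t=0$. By Claim 5, the polytope is also non-empty whenever $t\le F_O$ for some $O\subseteq U$ with $|O|\le k$. The accepted point and set for the largest successful $t$ therefore satisfy (R1) as well as (R2) and (R3). □

## 6 Lower Bounds for Directed Networks and for Greedy

Varying the rate does not help in directed networks.

**Theorem 3.** *For some constant $c'>0$, seed minimization in directed networks is NP-hard to approximate within $c'\ln n$, with unit weights, $U=V$, $\tau\le n-1$ and a common arc probability $p$. This holds for every $p\in[1/2,1]$, on instances whose optimum is the same for all such $p$.*

*Proof.* Set cover is NP-hard to approximate within a constant multiple of the logarithm of the instance size [5]. Take an instance with $m$ sets and $\ell$ elements. Choose a polynomially bounded $M\ge m+2$ with $\ell M(3/4)^{M-1}\le1$.

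Create one vertex for each set, and a complete directed graph on $M$ vertices for each element. Add arcs from each set vertex to all the vertices of its elements. Let $\tau=\ell M-1$.

If the seeds form a cover, every element vertex has $M-1$ disjoint two-arc paths from a seed. It is missed with probability at most $(3/4)^{M-1}$, so the target is reached. Conversely, suppose that some element has no seed among its own vertices or its sets. Then the influence is at most $(\ell-1)M+m<\tau$. Any feasible seed set thus yields a cover of at most the same size. □

The greedy algorithm does not have the guarantee of Theorem 1.

**Theorem 4.** *There are arbitrarily large undirected instances, with unit weights, $U=V$ and $\tau\le n-1$, in which $\mathrm{OPT}_{3/4}\le3$ but the exact greedy algorithm needs $\Omega(\sqrt{\log n})$ seeds to reach $\tau$ at rate $1$.*

*Proof.* Let $\Delta\ge2$ and $\delta=2^{-6\Delta}$. The vertices are $o,a,b,g_1,\dots,g_\Delta$. The edges $oa$ and $ob$ are closed with probability $\delta^{\Delta+1}$. The edges $ag_i$ and $bg_i$ are closed with probability $\delta$.

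Each $g_i$ has weight $\delta^{-2}$. The vertices $a$ and $b$ each have weight $w=\delta^{-2\Delta-2}2^{-\Delta-2}$. The weight of $o$ is one more than the sum of all other weights. We realize these weights by pendant vertices attached with probability $1$, so $n=2^{\Theta(\Delta^2)}$.

Let $\tau=n-\Delta\delta^{-1/2}$. At rate $3/4$, the set $\{o,a,b\}$ misses expected weight $\Delta\delta^{-2}\delta^{3/2}$, so it reaches $\tau$.

Greedy first selects $o$, whose component outweighs any other. Suppose that it has selected $o$ and $t$ of the $g_i$. Let $y=\delta^{\Delta+1+t}$ be the probability that $a$ has no open edge to a seed, and put
$$Q=y\,(\delta(2-\delta))^{\Delta-t}=\delta^{2\Delta+1}(2-\delta)^{\Delta-t}.$$
Vertex $a$ is missed exactly when it has no open edge to a seed and, in addition, either no unseeded $g_i$ joins it to $b$ or $b$ has no open edge to a seed. Therefore $Q\le q_a\le Q+y^2$. Also $y^2\le\delta Q$ and $2^{5\Delta-2}\le wQ\le1/(4\delta)$.

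The marginal value of $a$, and likewise of $b$, is at most
$$(w+\Delta\delta^{-2})\,q_a+wy^2<(1+2\delta)\,wQ+\tfrac14 .$$
Now consider an unseeded $g_i$. It is isolated with probability $\delta^2$, which contributes $1$ to its marginal value. With probability at least $Q(1-\delta)/(2-\delta)$, it lies in an unseeded component that contains $a$ but not $b$. The same holds with $a$ and $b$ exchanged. Its marginal value is thus at least $1+(1-\delta)wQ$, which exceeds that of $a$ because $3\delta wQ\le3/4$.

Greedy therefore selects all the $g_i$ next. Throughout these steps it misses expected weight at least $wQ\ge2^{5\Delta-2}>\Delta\delta^{-1/2}$. It needs more than $\Delta=\Omega(\sqrt{\log n})$ seeds. □
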